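\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\dimP}{\dim_{\mathrm{P}}}
\newcommand{\dimB}{\overline{\dim}_{\mathrm{B}}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Universal Private Estimators and Packing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
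A differentially private mean estimator designed for distributions with a bounded $k$th moment can achieve privacy error $O((\eps n)^{-(1-1/k)})$. The universal estimator of Dong and Yi is not told $k$, and its bound loses a factor of $\log\log(\eps n)$. We ask at which exponents $k$ a single estimator can avoid any loss. We show that, at a given confidence level, this is possible on a set of exponents if and only if the set is countable. For an arbitrary set $S$, the best achievable error is $\mu_k^{1/k}\big((d+o(1))\log\log(\eps n)/(\eps n)\big)^{1-1/k}$, where $d$ is exactly the packing dimension of $S$. The upper bounds hold under pure differential privacy, and the lower bounds hold even with $\delta=1/n$. We also determine the leading constant in the optimality ratio for the empirical mean, and show that for any fixed distribution the loss can be confined to a set of sample sizes of logarithmic density zero.
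\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\cP$ be a distribution over $\mathbb{R}$ with mean $\mu$ and central moments $\mu_k=\E|X-\mu|^k$, where $k>1$ is real. Given an i.i.d.\ sample $D=(X_1,\dots,X_n)$, the sample mean $\mu(D)$ estimates $\mu$ without any knowledge of which moments are finite.

Under \textit{differential privacy (DP)}, this knowledge becomes useful. A mechanism $\M$ is $(\eps,\delta)$-DP if
\[\Pr[\M(D)\in A]\le e^{\eps}\Pr[\M(D')\in A]+\delta\]
for all events $A$ and all $D,D'$ that differ in one entry. When $\delta=0$, it is called $\eps$-DP. We refer to $|\M(D)-\mu(D)|$ as the \textit{privacy error}, and write
\[m=\eps n\]
throughout. If $k$ and a bound $\mu_k\le s^k$ are known, one clips the data at distance about $sm^{1/k}$ from their center. The privacy error is then $O(sm^{-(1-1/k)})$, which is the optimal rate \cite{BD14,KSU20}.

Dong and Yi \cite{DY23} gave a \textit{universal} $\eps$-DP estimator, which is told neither $k$ nor $s$. For each fixed continuous $\cP$ and all $k\ge2$ at once, the privacy term in their error bound is $O(\mu_k^{1/k}m^{-(1-1/k)}\log\log m)$. So one exponent can be served with no loss, and all exponents can be served with a small loss. This paper studies what lies in between:
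\begin{quote}
\textit{For which sets of exponents can one private estimator attain the optimal rate, and how much must it lose on the other sets?}
\end{quote}

To measure the loss, fix a failure probability $\beta$, and write the worst-case privacy error of an estimator over the distributions with $\mu_k\le s^k$ as
\begin{equation}
\label{eq:price}
s\left(\frac{\lambda}{m}\right)^{1-1/k}.
\end{equation}
We call $\lambda$ its \textit{price} at $k$ (see Definition~\ref{def:price}). Thus the estimator performs like one that knows $k$ but has privacy budget $\eps/\lambda$. It is \textit{rate-optimal at $k$} if $\lambda$ stays bounded as $n\to\infty$. Table~\ref{tab:compare} summarizes the known prices and ours.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Exponents served & Price $\lambda$ & Source\\
\hline
one $k$ & $\Theta(1)$ & \cite{BD14,KSU20}\\
all $k\ge2$ & polylogarithmic & \cite{DKSS23}\\
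all $k\ge2$ & $O\big((\log\log m)^{k/(k-1)}\big)$ & \cite{DY23}\\
\hline
a set $S$ & $O(1)$ at each $k\in S$ iff $S$ is countable & Theorem~\ref{th:count_intro}\\
a set $S$ & $(\dimP S+o(1))\log\log m$, tight & Theorem~\ref{th:dim_intro}\\
all $k>1$ & $(1+o(1))\log\log m$, tight & Theorem~\ref{th:dim_intro}\\
\hline
\end{tabular}
\caption{The price of not knowing $k$. The bound of \cite{DKSS23} is in expectation and assumes a bounded domain. The bound of \cite{DY23} is shown for a fixed $\cP$.}
\label{tab:compare}
\end{table}

\subsection{Our Results and Comparison to Prior Work}

As in \cite{DY23}, we start with the empirical problem and then apply the result to i.i.d.\ data. Our empirical estimator takes a prior over clipping radii. At a radius of prior weight $w$, it clips at most about $\log(1/w)/\eps$ points, with leading constant $1$. Since exponent $k$ calls for radius $m^{1/k}$, two exponents can share a radius when their reciprocals are within $O(1/\log m)$. The price of a set of exponents is therefore governed by its covering numbers at this resolution.

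\subsubsection{Empirical Mean Estimation}

Let $D\in[N]^n$, where $[N]=\{0,\dots,N\}$, and let $\gamma(D)=\max_iX_i-\min_iX_i$. Say that a mechanism has \textit{ratio} $\rho$ if, on every $D$, its error is at most $\rho\gamma(D)/n$ with probability at least $1-\beta$. The benchmark $\gamma(D)/n$ is due to Huang, Liang and Yi \cite{HLY21}. Dong and Yi proved that the best ratio under pure DP lies between $\frac{1}{3\eps}\log\log_2N$ and $O(\frac1\eps\log\log N)$. We find the constant.

\begin{theorem}[Theorem~\ref{th:ratio}, informal]
For $n$ not too small, the best ratio is $(1+o(1))\frac1\eps\log\log N$. This holds under $(\eps,\delta)$-DP for every $0\le\delta\le\eps/\log N$.
\end{theorem}

Whether $\delta>0$ allows a better ratio was raised in \cite{DLF24}. In this range of $\delta$, it does not even change the constant.

\subsubsection{Statistical Mean Estimation}

In the next two theorems, $\eps\le1$ may be constant or may decrease with $n$, as long as $m\to\infty$. The estimators we construct are $\eps$-DP, and the impossibility statements allow any $\delta\le1/n$.

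\begin{theorem}[Theorems~\ref{th:count_upper} and~\ref{th:count_lower}]
\label{th:count_intro}
Let $S\subseteq(1,\infty)$. There is a private estimator that is rate-optimal at every $k\in S$ if and only if $S$ is countable. Moreover, for every private estimator and all but countably many $k$, there is a single continuous distribution with $\mu_k<\infty$ on which the privacy error is not $O(m^{-(1-1/k)})$.
\end{theorem}

For example, one estimator is rate-optimal at all rational exponents, but none is rate-optimal on an interval, however short. Our main result quantifies the loss. Let $c_\M(k)$ be the limit superior of $\lambda/\log\log m$ for the estimator $\M$, and let $\dimP$ denote packing dimension (Section~\ref{sec:dim}).

\begin{theorem}[Theorems~\ref{th:dim_upper} and~\ref{th:dim_lower}]
\label{th:dim_intro}
Let $c:(1,\infty)\to[0,\infty)$ be any function. There is a private estimator $\M$ with $c_\M(k)\le c(k)$ for all $k$ if and only if
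\begin{equation}
\label{eq:criterion}
\dimP\{k: c(k)\le d\}\le d\qquad\text{for every }d\ge0.
\end{equation}
In particular, $\min_\M\sup_{k\in S}c_\M(k)=\dimP S$ for every nonempty $S\subseteq(1,\infty)$.
\end{theorem}

The minimum is attained by taking $c=\dimP S$ on $S$ and $c=1$ elsewhere. A middle-thirds Cantor set of exponents has constant $\log2/\log3$. The Liouville numbers, which have Hausdorff dimension $0$, have constant $1$.

\paragraph{All exponents at once.}
The choice $c\equiv1$ gives an explicit universal estimator with privacy error at most
\begin{equation}
\label{eq:universal}
(1+o(1))\,\mu_k^{1/k}\left(\frac{\log\log m}{m}\right)^{1-1/k}
\end{equation}
for every $k>1$. This improves the bound of \cite[Theorem 4.9]{DY23} by a factor of $(\log\log m)^{1/k}$, and also covers infinite variance. For any estimator, the exponents at which it improves even the leading constant of \eqref{eq:universal} form a set of Lebesgue measure zero.

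\paragraph{Total error.}
If $k\le2$, or if $\eps\le1/\sqrt n$, the sampling error is $O(sm^{-(1-1/k)})$. In these cases both theorems also hold for the total error $|\M(D)-\mu|$; see Section~\ref{sec:ineq}.

\subsubsection{Typical Sample Sizes}

Theorem~\ref{th:count_intro} gives a fixed distribution on which the rate is missed infinitely often. Our last result shows that such sample sizes can be made rare.

\begin{theorem}[Theorem~\ref{th:typical}]
For each fixed $\eps$, there is an $\eps$-DP estimator with the following property. For every $k>1$ and every $\cP$ with $\mu_k<\infty$, the privacy error is $o(n^{-(1-1/k)})$ in probability along a set of sample sizes of logarithmic density one.
\end{theorem}

Along these sample sizes, the estimator inherits the weak Marcinkiewicz--Zygmund law ($k<2$) and the central limit theorem ($k=2$) from the sample mean. The estimator here is essentially the radius search of \cite{DY23}; only the analysis is new.

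\subsection{Other Related Work}

Our radius selection is a form of the sparse vector technique (SVT). It relies on the analysis for monotone queries with an uneven budget split by Lyu, Su and Li \cite{LSL17}. Durfee \cite{Dur23} extended that analysis to exponential noise and used it to choose clipping thresholds. Taking the largest dyadic scale that passes a noisy test appears in \cite{DLF24}. We combine these ideas with thresholds that depend on a prior. Our lower bounds use the packing argument \cite{HT10}, with outliers at geometrically spaced positions as in \cite[Theorem 3.4]{DY23}.

That adaptation can have a price goes back to Lepskii \cite{Lep90}; see also \cite{BL96}. Carmon and Hinder \cite{CH24} prove a doubly logarithmic price for an unknown scale in stochastic optimization. Cai, Chakraborty and Vuursteen \cite{CCV25} study adaptation to smoothness in private density estimation. The countability in Theorem~\ref{th:count_intro} resembles Vovk's results on points of superefficiency \cite{Vov09}. We know of no earlier work that characterizes the sets of moment conditions to which a private estimator can adapt.

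\subsection{Open Problems}

Our constants are asymptotic, and $\log\log m$ grows slowly, so the lower-order terms matter at realistic sample sizes. We do not determine them: for the empirical ratio, our bounds differ by $O(\sqrt{\log\log N}/\eps)$. It would also be interesting to know whether a criterion like \eqref{eq:criterion} holds in the local model.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and standard tools. Section~\ref{sec:empirical} treats the empirical mean. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the statistical upper and lower bounds, and Section~\ref{sec:typical} treats typical sample sizes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural unless a base is shown, and $[a\pm b]=[a-b,a+b]$. We write $\mathrm{ClippedMean}(D,I)$ for the mean of $D$ after each entry is moved to the nearest point of the interval $I$.

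Fix $\beta\in(0,1/2]$. In the statistical setting, $\eps=\eps_n\in(0,1]$ is a nonincreasing sequence with $m=m_n=\eps_nn\to\infty$. Note that $m_{n+1}\le m_n+1$. A \textit{private estimator} is a sequence $\M=(\M_n)$ of $(\eps_n,1/n)$-DP mechanisms $\M_n:\mathbb{R}^n\to\mathbb{R}$. It may depend on $\beta$. Let
\[\Err_n(\M,\cP)=\min\Big\{\alpha\ge0:\Pr_{D\sim\cP^n,\,\M}\big[|\M_n(D)-\mu(D)|>\alpha\big]\le\beta\Big\}.\]

\begin{definition}
\label{def:price}
For $k>1$ and $s,R>0$, let $\cC(k,s,R)$ be the class of distributions with $|\mu|\le R$ and $\mu_k\le s^k$. The \textit{price} $\lambda_n(k,s,R)$ of $\M$ is the value of $\lambda\in[0,\infty]$ for which \eqref{eq:price} equals $\sup_{\cP\in\cC(k,s,R)}\Err_n(\M,\cP)$. The estimator is \textit{rate-optimal at $k$} if $\limsup_n\lambda_n(k,s,R)<\infty$ for all $s,R$. Finally,
\[c_\M(k)=\sup_{s,R>0}\ \limsup_{n\to\infty}\frac{\lambda_n(k,s,R)}{\log\log m}.\]
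\end{definition}

The parameters $k,s,R$ appear only in the analysis. They are not given to the estimator.

\subsection{Differential Privacy}

We use basic composition, the Laplace mechanism, the exponential mechanism, and the standard SVT \cite{DR14}. All our lower bounds rest on the following form of the packing argument.

\begin{lemma}
\label{lm:packing}
Let $\M$ be $(\eps,\delta)$-DP and let $K\delta\le\eps$. Let $D,D_1,\dots,D_K$ be jointly distributed datasets, and let $I_1,\dots,I_K$ be disjoint intervals. Suppose that for each $i$, with probability at least $1/4$, both of the following hold: $D_i$ differs from $D$ in at most $t$ entries, and $\M(D_i)-\mu(D)\in I_i$. Then $K\le8e^{\eps t}$.
\end{lemma}

\begin{proof}
By group privacy, fixed datasets $D,D'$ that differ in at most $t$ entries satisfy $\Pr[\M(D')\in A]\le e^{\eps t}(\Pr[\M(D)\in A]+\delta/\eps)$. Conditioning on $(D,D_i)$ and then averaging gives
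\begin{equation}
\label{eq:group}
\tfrac14\le e^{\eps t}\big(\Pr[\M(D)-\mu(D)\in I_i]+\delta/\eps\big).
\end{equation}
Summing over $i$ yields $K/4\le e^{\eps t}(1+K\delta/\eps)\le2e^{\eps t}$.
\end{proof}

\subsection{Packing Dimension}
\label{sec:dim}

An \textit{$r$-net} of a bounded set $A\subseteq\mathbb{R}$ is a subset of $A$ that has a point within distance $r$ of each point of $A$. Let $\Net(A,r)$ be the smallest size of an $r$-net. The upper box dimension and the packing dimension are
\[\dimB A=\limsup_{r\to0}\frac{\log\Net(A,r)}{\log(1/r)},\qquad
\dimP A=\inf\Big\{\sup_i\dimB A_i: A=\bigcup_{i=1}^\infty A_i,\ A_i\text{ bounded}\Big\}.\]
The empty set has dimension $0$. The packing dimension of a countable union is the supremum of the dimensions of its members, and a set with $\dimP A<1$ has measure zero \cite[Chapter 3]{Fal14}. For $S\subseteq(1,\infty)$, write $S^{-1}=\{1/k:k\in S\}$. Since $k\mapsto1/k$ is bi-Lipschitz on compact subintervals of $(1,\infty)$, we have $\dimP S^{-1}=\dimP S$.

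\subsection{Inequalities}
\label{sec:ineq}

\begin{lemma}[von Bahr--Esseen \cite{vBE65}]
\label{lm:vbe}
If $Z_1,\dots,Z_n$ are independent with mean zero and $1\le q\le2$, then $\E|\sum_iZ_i|^q\le2\sum_i\E|Z_i|^q$.
\end{lemma}

With $q=\min\{k,2\}$, this gives $|\mu(D)-\mu|=O(sn^{-(1-1/q)})$ on $\cC(k,s,R)$, with any desired constant probability. This is $O(sm^{-(1-1/k)})$ if $k\le2$ or $\eps\le1/\sqrt n$. Our theorems hold for every $\beta\in(0,1/2]$, so in these cases a union bound transfers them to the total error for every $\beta<1/2$.

\section{The Mean in the Empirical Setting}
\label{sec:empirical}

Algorithm~\ref{alg:mean} chooses a center, then a radius, and returns a noisy clipped mean. It takes weights $w_j\ge0$, $j\in\mathbb{Z}$, with $\sum_jw_j\le1$, which form a prior on the radii $2^j$. Put $\ell_j=\log(1/w_j)\in[0,\infty]$, and let $\ell(x)=\ell_j$ for $x\in[2^j,2^{j+1})$. A parameter $\eta\in(0,1/6]$ controls the split of the privacy budget. When $\eta$ is small, almost all of the budget goes to the noise variables $\nu_j$.

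\begin{algorithm}[ht]
\caption{$\mathtt{WeightedMean}$.}
\label{alg:mean}
\KwIn{$D$, $\eps$, $\beta$, $\eta$, $(w_j)_{j\in\mathbb{Z}}$}
$\eps'=(1-3\eta)\eps$, \ $g=\log(6/\beta)/(\eta\eps)$\;
Draw $z\in\mathbb{Z}$ with probability proportional to $e^{\eta\eps\cdot\mathrm{depth}(z)/2}/(1+z^2)$, where $\mathrm{depth}(z)=\min\{|\{i:\lfloor X_i\rfloor\le z\}|,\,|\{i:\lfloor X_i\rfloor\ge z\}|\}$\;
Let $H(x)=|\{i:|X_i-z|>x\}|$\;
Draw $\tau\sim\Lap(1/(\eta\eps))$ and independent exponential variables $\nu_j$, $j\in\mathbb{Z}$, with mean $1/\eps'$\;
Call $j$ \textit{active} if $H(2^j)+\nu_j>\ell_j/\eps'+3g+\tau$\;
Let $J$ be the largest active index and $r=2^{J+1}$ (if there is none, $J=-\infty$ and $r=0$)\;
\Return $\tilde\mu=\mathrm{ClippedMean}(D,[z\pm r])+\Lap\big(2r/(\eta\eps n)\big)$\;
\end{algorithm}

For all large $j$ we have $H(2^j)=0$, and then, given $\tau$, index $j$ is active with probability at most $w_je^{-\eps'(3g+\tau)}$. These probabilities are summable, so $J$ is almost surely well defined.

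\subsection{Privacy}

\begin{lemma}
$\mathtt{WeightedMean}$ is $\eps$-DP.
\end{lemma}

\begin{proof}
The choice of $z$ is an exponential mechanism, and the last line is a Laplace mechanism. Each is $\eta\eps$-DP. It remains to show that, for fixed $z$, releasing $J$ is $(\eps'+\eta\eps)$-DP.

Changing one entry moves all the counts $H(2^j)$ in the same direction. So we may name two neighbors $D,D'$ such that $H'(2^j)-H(2^j)\in\{0,1\}$ for all $j$. Let $G(x)=\Pr[\nu_j>x]$. This function is nonincreasing and satisfies $G(x-1)\le e^{\eps'}G(x)$. With $a_j=\ell_j/\eps'+3g-H(2^j)$,
\[\Pr[J=j\mid\tau]=G(a_j+\tau)\prod_{i>j}\big(1-G(a_i+\tau)\big).\]
For $j=-\infty$, the first factor is omitted.

Replacing $D$ by $D'$ does not increase the product over $i>j$, and multiplies the first factor by at most $e^{\eps'}$. Hence $\Pr_{D'}[J=j]\le e^{\eps'}\Pr_D[J=j]$. Replacing $(D,\tau)$ by $(D',\tau+1)$ does not decrease the product, and multiplies the first factor by at least $e^{-\eps'}$. The shift changes the density of $\tau$ by a factor of at most $e^{\eta\eps}$. Hence $\Pr_D[J=j]\le e^{\eps'+\eta\eps}\Pr_{D'}[J=j]$.
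\end{proof}

\subsection{Error Analysis}

\begin{lemma}
\label{lm:center}
Let $z^*$ be an integer median of $\lfloor X_1\rfloor,\dots,\lfloor X_n\rfloor$. Then
\[\Pr[\mathrm{depth}(z)<n/4]\le4\big(1+(z^*)^2\big)e^{-\eta\eps n/8}.\]
\end{lemma}

\begin{proof}
Since $\sum_{y\in\mathbb{Z}}(1+y^2)^{-1}<4$, the integers of depth below $n/4$ have total weight at most $4e^{\eta\eps n/8}$. The weight of $z^*$ is at least $e^{\eta\eps n/4}/(1+(z^*)^2)$.
\end{proof}

\begin{theorem}
\label{th:empirical}
For any $D\in\mathbb{R}^n$ and conditionally on any value of $z$, with probability at least $1-\beta/2$,
\begin{equation}
\label{eq:empirical}
n|\tilde\mu-\mu(D)|\le\int_0^\infty\min\Big\{H(x),\frac{\ell(x)}{\eps'}\Big\}\dx+4\int_0^\infty\min\{H(x),g\}\dx.
\end{equation}
\end{theorem}

\begin{proof}
Consider three events: $|\tau|\le g$; $\nu_j\le\ell_j/\eps'+g$ for all $j$; and the final noise is at most $2rg/n$ in absolute value. The first and third each fail with probability at most $\beta/6$. The second fails with probability at most $\sum_jw_je^{-\eps'g}\le\beta/6$, since $\eps'\ge\eta\eps$. Assume that all three hold.

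Every $j>J$ is inactive and $\nu_j\ge0$, so $H(2^j)\le\ell_j/\eps'+4g$. As $H$ is nonincreasing, $H(x)\le\ell(x)/\eps'+4g$ for all $x>r$. Clipping therefore changes the sum of the data by at most
\[\sum_i(|X_i-z|-r)_+=\int_r^\infty H(x)\dx\le\int_r^\infty\Big(\min\Big\{H(x),\frac{\ell(x)}{\eps'}\Big\}+4\min\{H(x),g\}\Big)\dx.\]
If $r=0$, no noise is added. Otherwise $J$ is active, which implies $H(2^J)>g$. Then $n$ times the noise is at most $2rg=4\int_0^{r/2}\min\{H(x),g\}\dx$ in absolute value. Adding the two bounds gives \eqref{eq:empirical}.
\end{proof}

\subsection{The Optimal Ratio}

\begin{theorem}
\label{th:ratio}
Let $N$ be sufficiently large, $L=\log\log N$, $\eps\le1$, and $n\ge(\log N)^2/\eps$. There is an $\eps$-DP mechanism on $[N]^n$ with ratio $(L+O(\sqrt L))/\eps$. If $\delta\le\eps/\log N$, then every $(\eps,\delta)$-DP mechanism has ratio at least $(L-O(\log\log L))/\eps$.
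\end{theorem}

\begin{proof}
For the upper bound, take $\eta=1/\sqrt L$. Let $w_j=2^{j-1}$ for $j<0$, let $w_j=1/(2\log_2N+2)$ for $0\le j\le\log_2N$, and let $w_j=0$ otherwise. By Lemma~\ref{lm:center}, $z$ lies between $\min_iX_i$ and $\max_iX_i$ with probability at least $1-\beta/2$. In that case $H(x)=0$ for $x\ge\gamma(D)$. Since $\gamma(D)$ is an integer and $\int_0^1\ell(x)\dx=O(1)$, the right side of \eqref{eq:empirical} is at most
\[\gamma(D)\left(\frac{L+O(1)}{(1-3\eta)\eps}+4g\right)=\gamma(D)\cdot\frac{L+O(\sqrt L)}{\eps}.\]

For the lower bound, let $\M$ have ratio $\rho$. We may assume $\rho\le L/\eps$. Put $t=\lceil\rho+1/\eps\rceil\le n$, $b=\lceil2L+2\rceil$, and $K=\lfloor\log_bN\rfloor\le\log N$. Let $D$ consist of zeros. For $1\le i\le K$, obtain $D_i$ by changing $t$ entries to $b^i$. With probability at least $1/2$, $\M(D_i)$ lies in $I_i=\frac{b^i}{n}[t-\rho,t+\rho]$. These intervals are disjoint, because $(t+\rho)/(t-\rho)\le1+2\eps\rho<b$. Lemma~\ref{lm:packing} gives $\eps t\ge\log(K/8)=L-O(\log\log L)$, and $\eps\rho\ge\eps t-2$.
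\end{proof}

\section{Statistical Mean Estimation}
\label{sec:upper}

\subsection{General Algorithm and Error Analysis}

Let $\omega$ be a measure on $(0,1)$ of total mass at most $1$, viewed as a prior on $1/k$. The estimator $\mathtt{AdaptiveMean}(\omega,\eta)$ runs $\mathtt{WeightedMean}$ with
\[w_j=\frac13\int2^{-|j-\lfloor y\log_2m\rfloor|}\,\omega(\mathrm{d}y).\]
These weights sum to at most $1$. The next theorem says that the price at $k$ is essentially $\log(1/W)$, where $W$ is the prior mass near $1/k$.

\begin{theorem}
\label{th:stat}
Let $k>1$, $s,R>0$, and $q=\min\{k,2\}$. There is a constant $C=C(k,s,R,\beta)$ with the following property. Suppose that $\eta m\ge C$, $1\le\lambda\le m^{1/k}$, and
\[\omega\Big(\Big[\frac1k\pm\frac1{\log m}\Big]\Big)\ge e^{-\lambda}.\]
Then for every $\cP\in\cC(k,s,R)$, with probability at least $1-\beta$, $\mathtt{AdaptiveMean}(\omega,\eta)$ returns a $\tilde\mu$ such that
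\[|\tilde\mu-\mu(D)|\le\frac{1}{m^{1-1/k}}\left(s\Big(\frac{\lambda}{1-3\eta}\Big)^{1-1/k}+C\lambda^{1/q-1/k}+\frac C\eta\right).\]
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $k,s,R,\beta$. We use the event of Theorem~\ref{th:empirical} and four further events, each failing with probability at most $\beta/8$.

\textit{The center.} Let $a=s(32/\beta)^{1/k}+1$. By Markov's inequality, with probability at least $1-\beta/8$, fewer than $n/4$ entries lie outside $[\mu\pm(a-1)]$. Then every integer of depth at least $n/4$ lies in $[\mu\pm a]$. In particular $|z^*|\le R+a$. By Lemma~\ref{lm:center} and $\eta m\ge C$, we get $|z-\mu|\le a$, except with a further probability $\beta/8$. Put $Y_i=|X_i-\mu|$. From now on,
\[H(x)\le H^+(x):=|\{i:Y_i+a>x\}|.\]

\textit{Splitting the error.} Let $x_0=m^{1/k}$. If $y\in[1/k\pm1/\log m]$ and $x\in[2^j,2^{j+1})$, then $|j-\lfloor y\log_2m\rfloor|\le|\log_2(x/x_0)|+4$. Hence
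\[\ell(x)\le\lambda+|\log(x/x_0)|+\log48.\]
Put $t=\lambda/\eps'$. The function $v\mapsto\min\{H^+(x),v\}$ is nondecreasing and subadditive. Also $\eps'\ge\eps/2$ and $g=O(1/(\eta\eps))$. So the right side of \eqref{eq:empirical} is at most $U+O(V/\eta)$, where
\[U=\int_0^\infty\min\{H^+(x),t\}\dx,\qquad V=\int_0^\infty\min\Big\{H^+(x),\frac{1+|\log(x/x_0)|}{\eps}\Big\}\dx.\]

\textit{Bounding $V$.} We have $\E H^+(x)\le n(s+a)^k/x^k$. Splitting the integral at $x_0$ and using $x_0^k=\eps n$,
\[\E V\le\frac{2x_0}{\eps}+\frac{n(s+a)^k}{(k-1)x_0^{k-1}}=O\Big(\frac{x_0}{\eps}\Big).\]
Thus $V/n=O(m^{-(1-1/k)})$ with probability at least $1-\beta/8$.

\textit{Bounding $U$.} This term determines the leading constant. Let $v=s(n/t)^{1/k}$, $u=(1-1/k)v$, and $W_i=(Y_i-u)_+$. Splitting the integral at $a+u$ gives
\[U\le t(a+u)+\sum_iW_i.\]
By Young's inequality, $y\le y^k/(kv^{k-1})+u$ for all $y\ge0$. Since $ns^k=tv^k$,
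\[\sum_i\E W_i\le\frac{ns^k}{kv^{k-1}}=\frac{tv}{k},\qquad\sum_i\E W_i^q\le ns^ku^{q-k}=O(tv^q).\]
By Lemma~\ref{lm:vbe} and Markov's inequality, $\sum_i(W_i-\E W_i)\le O(t^{1/q}v)$ with probability at least $1-\beta/8$. As $tu+tv/k=tv$ and $t\ge\lambda$, we obtain
\[\frac Un\le\frac{tv}{n}\big(1+O(\lambda^{1/q-1})\big)+\frac{ta}{n}.\]
Finally, $tv/n=s\big(\lambda/((1-3\eta)m)\big)^{1-1/k}$ and $ta/n\le2a\lambda/m=O(m^{-(1-1/k)})$. Adding the bounds for $U$ and $V$ proves the theorem.
\end{proof}

\subsection{Error Bounds for Specific Sets of Exponents}

\paragraph{Countable sets.}
A prior with an atom at each exponent gives a bounded price.

\begin{theorem}
\label{th:count_upper}
For every countable $S\subseteq(1,\infty)$, there is an $\eps$-DP estimator that is rate-optimal at every $k\in S$.
\end{theorem}

\begin{proof}
Write $S=\{k_1,k_2,\dots\}$. Let $\omega$ put mass $2^{-i}$ on $1/k_i$, and let $\eta=1/6$. For $k=k_i$ and all large $n$, Theorem~\ref{th:stat} applies with $\lambda=i$.
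\end{proof}

\paragraph{All exponents.}
For the remaining results, we use $\eta=1/\log\log\log m$ once this lies in $(0,1/6]$, and $\eta=1/6$ before. Suppose that the prior condition of Theorem~\ref{th:stat} holds with $\lambda=(d+o(1))\log\log m$ for some $d>0$. Then both $\lambda^{1/q-1/k}$ and $1/\eta$ are $o(\lambda^{1-1/k})$, and so
\begin{equation}
\label{eq:conclusion}
c_\M(k)\le d.
\end{equation}
If $\omega$ is uniform on $(0,1)$, we can take $\lambda=\log\log m$ for every $k$. This proves \eqref{eq:universal}.

\paragraph{Arbitrary sets.}
In general, we let the prior depend on $n$.

\begin{theorem}
\label{th:dim_upper}
If $c$ satisfies \eqref{eq:criterion}, then there is an $\eps$-DP estimator $\M$ with $c_\M(k)\le c(k)$ for all $k>1$.
\end{theorem}

\begin{proof}
For each pair of rationals $0\le d'<d$, the set $\{1/k:c(k)\le d'\}$ has packing dimension less than $d$. It is therefore a countable union of sets of upper box dimension less than $d$. List the nonempty sets obtained from all pairs as $A_1,A_2,\dots$. Let $\omega_{i,n}$ be the uniform distribution on a smallest $(1/\log m)$-net of $A_i$. For $m>e$, run $\mathtt{AdaptiveMean}$ with $\omega=\sum_i2^{-i}\omega_{i,n}$.

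Fix $k$ and a rational $d>c(k)$. Then $1/k\in A_i$ for some $i$ with $\dimB A_i<d$. For all large $n$, the net of $A_i$ has at most $(\log m)^d$ points, and one of them lies in $[1/k\pm1/\log m]$. So we can take $\lambda=d\log\log m+i$, and \eqref{eq:conclusion} gives $c_\M(k)\le d$. Now let $d\downarrow c(k)$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Packing the Exponents}

We plant a small fraction of outliers in a bounded distribution, as far out as the $k$th moment allows. Let $\cP_0$ be a continuous distribution on $[-B,B]$. Given $\rho>0$ and $0<\Lambda<m$, define
\begin{equation}
\label{eq:hard}
p=\Lambda/m,\qquad b_k=\rho p^{-1/k},\qquad\cP_k=(1-p)\cP_0+p\cdot\mathrm{Unif}[b_k-1,b_k].
\end{equation}
The outliers move the mean by about $pb_k=\rho p^{1-1/k}$.

\begin{lemma}
\label{lm:exponents}
Let $\M$ be a private estimator, $\eta\in(0,1/6]$, and $4/\eta^2\le\Lambda<m$. Suppose that every $k$ in a set $S\subseteq(1,\infty)$ satisfies $\eta b_k\ge B+1$ and
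\[\Err_n(\M,\cP_k)\le(1-3\eta)\rho p^{1-1/k}.\]
Then $\Net(S^{-1},\Delta)\le8e^{(1+\eta)\Lambda}$, where $\Delta=\log(2/\eta)/\log(1/p)$.
\end{lemma}

\begin{proof}
Take a maximal family $k_1,\dots,k_K\in S$ whose reciprocals are pairwise more than $\Delta$ apart. The reciprocals form a $\Delta$-net of $S^{-1}$. Also $K\le1+1/\Delta\le1+\log m\le m$, so $K\delta\le\eps$ for $\delta=1/n$.

Draw $D\sim\cP_0^n$, and mark each entry independently with probability $p$. Obtain $D_i$ by redrawing the marked entries from $\mathrm{Unif}[b_{k_i}-1,b_{k_i}]$, so that $D_i\sim\cP_{k_i}^n$. Since $np\ge\Lambda\ge4/\eta^2$, Chebyshev's inequality shows that the number of marked entries lies in $np\,[1\pm\eta]$ with probability at least $3/4$. Each marked entry increases by an amount in $b_{k_i}[1\pm\eta]$. On this event,
\[\mu(D_i)-\mu(D)\in pb_{k_i}[1-2\eta,\,1+3\eta].\]
The error bound for $\cP_{k_i}$ fails with probability at most $\beta\le1/2$. So with probability at least $1/4$, the datasets $D_i$ and $D$ differ in at most $t=(1+\eta)\Lambda/\eps$ entries, and
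\[\M_n(D_i)-\mu(D)\in I_i:=pb_{k_i}[\eta,2].\]
Any two of the $b_{k_i}$ differ by a factor of more than $p^{-\Delta}=2/\eta$. Hence the $I_i$ are disjoint, and Lemma~\ref{lm:packing} applies.
\end{proof}

\subsection{The Dimension Bound}

\begin{theorem}
\label{th:dim_lower}
For every private estimator $\M$ and every $d\ge0$, we have $\dimP\{k:c_\M(k)\le d\}\le d$.
\end{theorem}

\begin{proof}
Fix $1<k_-<k_+<\infty$ and $d<d_1<d_2<d_3$. It suffices to show that $S=\{k\in[k_-,k_+]:c_\M(k)\le d\}$ has packing dimension at most $d_3$. Choose $\eta\in(0,1/6]$ so small that
\[(1+\eta)(d_1/d_2)^{1-1/k_-}\le1-3\eta\qquad\text{and}\qquad(1+\eta)d_2\le d_3.\]
In \eqref{eq:hard}, take $\cP_0=\mathrm{Unif}[-1,1]$, $\rho=2/\eta$, and $\Lambda=d_2\log\log m$. Let $s=\rho+2=(1+\eta)\rho$.

For all large $n$, uniformly over $k\in[k_-,k_+]$, we have $\eta b_k\ge2$, and the mean of $\cP_k$ lies in $[0,1]$. Under $\cP_k$ we also have $\E|X|^k\le1+\rho^k\le(1+\rho)^k$. By Minkowski's inequality, $\cP_k\in\cC(k,s,1)$.

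Let $S_i$ be the set of $k\in S$ such that $\lambda_n(k,s,1)\le d_1\log\log m$ for all $n\ge i$. Then $S=\bigcup_iS_i$. Fix $i$. For all large $n$ and all $k\in S_i$,
\[\Err_n(\M,\cP_k)\le(1+\eta)\rho\Big(\frac{d_1}{d_2}\,p\Big)^{1-1/k}\le(1-3\eta)\rho p^{1-1/k}.\]
By Lemma~\ref{lm:exponents}, there is an $n_0$ such that for all $n\ge n_0$,
\[\Net(S_i^{-1},\Delta_n)\le8(\log m_n)^{d_3},\qquad\text{where }\Delta_n=\Theta(1/\log m_n).\]
Given a small $r>0$, let $n>n_0$ be the first index with $\Delta_n\le r$. Since $\Delta_{n-1}>r$ and $m_n\le m_{n-1}+1$, we have $\log m_n=O(1/r)$. Thus $\Net(S_i^{-1},r)=O(r^{-d_3})$. This shows $\dimB S_i^{-1}\le d_3$ for every $i$, and so $\dimP S\le d_3$.
\end{proof}

\subsection{Countability}

We now allow the constant in the rate to depend on $\cP$ in an arbitrary way. The Baire category theorem restores uniformity on a small ball. The balls for different $k$ lie in different spaces, but their centers can be drawn from one countable family.

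\begin{theorem}
\label{th:count_lower}
Let $\M$ be a private estimator. For all but countably many $k>1$, there is a continuous distribution $\cP$ with $\mu_k<\infty$ such that
\[\limsup_{n\to\infty}\ m^{1-1/k}\,\Err_n(\M,\cP)=\infty.\]
In particular, $\M$ is rate-optimal at only countably many $k$.
\end{theorem}

\begin{proof}
Let $S$ be the set of $k$ for which no such $\cP$ exists. Let $\mathcal{F}_k$ be the set of probability densities with a finite $k$th moment, with the complete metric $\int(1+|x|^k)|f(x)-f'(x)|\dx$. Let $\mathcal{Q}$ be the countable family of compactly supported step densities with rational breakpoints and values. It is dense in every $\mathcal{F}_k$.

Fix $k\in S$. For $L\in\mathbb{N}$, consider the set
\[F_L=\Big\{\cP\in\mathcal{F}_k:\Pr_{D\sim\cP^n,\,\M}\big[|\M_n(D)-\mu(D)|>Lm^{-(1-1/k)}\big]\le\beta\text{ for all }n\Big\}.\]
It is closed, since each of these probabilities is continuous in total variation. As $k\in S$, the sets $F_L$ cover $\mathcal{F}_k$. By the Baire category theorem, some $F_L$ contains a ball. We may take its center $\cP_0$ in $\mathcal{Q}$ and its radius $r\le1$ rational. Also choose rationals $1<k_-\le k\le k_+$.

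There are countably many tuples $(L,\cP_0,r,k_-,k_+)$. It therefore suffices to show that the set $S'$ of exponents that share one tuple is finite. In \eqref{eq:hard}, use this $\cP_0$, take $\rho=r/2$, and choose a constant $\Lambda\ge144$ with $L\le\frac12\rho\Lambda^{1-1/k_-}$. For all large $n$, uniformly over $k\in S'$, we have $b_k\ge6(B+1)$, and the distance in $\mathcal{F}_k$ from $\cP_k$ to $\cP_0$ is at most
\[p(2+B^k+b_k^k)=\rho^k+o(1)<r.\]
Hence $\Err_n(\M,\cP_k)\le Lm^{-(1-1/k)}\le\frac12\rho p^{1-1/k}$. Lemma~\ref{lm:exponents} with $\eta=1/6$ gives $\Net((S')^{-1},\Delta_n)\le8e^{2\Lambda}$, where $\Delta_n\to0$. So $|S'|\le8e^{2\Lambda}$.
\end{proof}

\begin{remark}
It matters in Theorem~\ref{th:count_upper} that the estimator is given $\beta$, as the estimators of \cite{DY23} are. Take any $k\in S$ in the proof above. By \eqref{eq:group}, the privacy error on the compactly supported distribution $\cP_0$ is $\Omega(m^{-(1-1/k)})$ with probability at least $e^{-2\Lambda}/4-o(1)$. So at a small enough failure probability, the rate is missed at every exponent larger than $k$. An estimator can therefore be rate-optimal at all confidence levels at once, or in expectation, for at most one exponent.
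\end{remark}

\section{Typical Sample Sizes}
\label{sec:typical}

In this section $\eps$ is fixed. A set $A\subseteq\mathbb{N}$ has \textit{logarithmic density one} if $\sum_{n\le T,\,n\notin A}1/n=o(\log T)$. Algorithm~\ref{alg:upward} searches the radii upward, as in \cite[Algorithm 3]{DY23}. It composes the standard SVT with the Laplace mechanism, each with budget $\eps/2$, so it is $\eps$-DP.

\begin{algorithm}[ht]
\caption{$\mathtt{UpwardMean}$.}
\label{alg:upward}
\KwIn{$D$, $\eps$}
Let $H_j=|\{i:|X_i|>2^j\}|$ for $j=0,1,\dots$\;
Draw $\tau\sim\Lap(4/\eps)$ and independent $\nu_j\sim\Lap(8/\eps)$\;
Let $J$ be the smallest $j\ge0$ with $\nu_j-H_j>\tau$\;
\Return $\tilde\mu=\mathrm{ClippedMean}(D,[-2^J,2^J])+\Lap\big(2^{J+2}/(\eps n)\big)$\;
\end{algorithm}

The search is likely to stop too early only if many levels $j$ have a moderate count $H_j$. Each level has a moderate count only while $n$ ranges over a window of bounded logarithmic length. Averaging over $n$ thus removes the cost of a union bound over the levels.

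\begin{theorem}
\label{th:typical}
For every $k>1$ and every $\cP$ with $\mu_k<\infty$, there is a set $A$ of logarithmic density one such that the output of $\mathtt{UpwardMean}$ satisfies $n^{1-1/k}(\tilde\mu-\mu(D))\to0$ in probability as $n\to\infty$ in $A$.
\end{theorem}

\begin{proof}
Let $Z=1+\max_i|X_i|$. Since the $k$th moment is finite, $Z/n^{1/k}\to0$ in probability. Let $j_0$ be the first index with $H_{j_0}=0$, so $2^{j_0}\le2Z$. Given $\tau$, the search stops at each index $j\ge j_0$ that it reaches with the same positive probability. Hence $(J-j_0)_+$ is bounded in probability, uniformly in $n$. Moreover,
\[n|\tilde\mu-\mu(D)|\le H_JZ+2^J|\Lap(4/\eps)|.\]
So for every fixed integer $t\ge1$,
\begin{equation}
\label{eq:en}
e_n:=\E\min\big\{1,\,n^{1-1/k}|\tilde\mu-\mu(D)|\big\}\le\Pr[H_J>t]+o(1).
\end{equation}

For $i\ge0$, we have $\Pr[\nu_j-\tau>i]\le\Pr[\nu_j>2i/3]+\Pr[-\tau>i/3]=e^{-\eps i/12}$. With $u_j=\Pr[|X|>2^j]$, a union bound gives
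\begin{equation}
\label{eq:union}
\Pr[H_J>t]\le\sum_{j\ge0}\sum_{i>t}e^{-\eps i/12}\Pr[\mathrm{Bin}(n,u_j)=i].
\end{equation}
For $i\ge1$ and $u\in[0,1]$, the negative binomial distribution gives
\begin{equation}
\label{eq:negbin}
\sum_{n\ge1}\frac1n\Pr[\mathrm{Bin}(n,u)=i]=\frac1i\sum_{n\ge i}\binom{n-1}{i-1}u^i(1-u)^{n-i}\le1.
\end{equation}
Divide \eqref{eq:union} by $n$ and sum over $n\le T$. By \eqref{eq:negbin}, each $j\le\log_2T$ contributes at most $\sum_{i>t}e^{-\eps i/12}$. Each larger $j$ contributes at most $Tu_j\le T2^{-j}\E|X|$, and these terms add up to at most $2\E|X|$. Together with \eqref{eq:en}, this yields
\[\limsup_{T\to\infty}\frac1{\log T}\sum_{n\le T}\frac{e_n}{n}\le\frac1{\log2}\sum_{i>t}e^{-\eps i/12}.\]
Letting $t\to\infty$ shows that the left side is $0$.

For $n\ge2$, let $\theta_n=\sup_{T\ge n}\frac1{\log T}\sum_{n'\le T}e_{n'}/n'$, which decreases to $0$. Take $A=\{n\ge2:e_n\le\sqrt{\theta_n}\}$. Then $e_n\to0$ along $A$, and
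\[\sum_{2\le n\le T,\,n\notin A}\frac1n\le\frac1{\sqrt{\theta_T}}\sum_{n\le T}\frac{e_n}{n}\le\sqrt{\theta_T}\log T=o(\log T).\qedhere\]
\end{proof}

\end{document}
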